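\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\dsg}{\ensuremath{\mathcal{DSG}}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Lb}{\mathcal{L}}
\newcommand{\Lt}{\mathcal{L}^{\geq}}
\newcommand{\Li}{\mathcal{L}^{\infty}}
\newcommand{\mi}[1]{\mathit{#1}}
\newcommand{\nrm}[1]{\llbracket #1\rrbracket}
\newcommand{\pt}[1]{\mathbf{1}_{#1}}
\newcommand{\true}{\mathrm{True}}
\newcommand{\false}{\mathrm{False}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sn}{sn}

\title{Necessary and Sufficient Conditions for\\ Abstracting Noisy Robot Programs}
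\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hofmann and Belle showed that the consequences of an abstract action theory carry over to a noisy low-level theory if the models of the two theories are bisimilar. Their condition is not necessary. We replace it by a weaker one, based on couplings, and prove converses. As in their work, each model has one distribution. Two models are bisimilar in the new sense exactly when they agree on all formulas with belief thresholds. For action theories with state-independent indistinguishability and outcome likelihoods that sum to at most one, sound abstraction is equivalent to three local conditions and to the transfer of all infinitary consequences. If every action has finitely many outcomes and the refinement refers to belief only through knowledge, it is also equivalent to the transfer of consequences in Hofmann and Belle's own language. For propositional theories, deciding soundness is EXPSPACE-complete for such refinements, and undecidable once a refinement may test for the degree of belief $1/2$.
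\end{abstract}

\section{Introduction}

A robot that docks at a charging station may need many slipping steps and many unreliable sensor readings. Its programmer would prefer to treat docking as a single action that works. \emph{Abstraction} justifies this view by connecting a high-level theory $\Sigma_h$ to a low-level theory $\Sigma_l$ through a refinement mapping $m$. Hofmann and Belle~\cite{HB} developed such a framework for agents with degrees of belief. Their main result is that bisimilar models agree on all bounded formulas. Hence, if each low-level model has a bisimilar high-level model, every bounded consequence $\alpha$ of $\Sigma_h$ \emph{transfers}: $m(\alpha)$ is a consequence of $\Sigma_l$. This criterion quantifies over all models and comes without a decision procedure. It is also only sufficient. We will see that it rejects a correct docking loop.

In this paper, we determine when consequences transfer. Section~\ref{sec:logic} recalls the logic and fixes our standing assumptions: a model has one distribution, as in~\cite{HB}, and in an action theory, indistinguishability does not depend on the state and the likelihoods of indistinguishable outcomes sum to at most one. Section~\ref{sec:abs} contains the results.
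\begin{enumerate}[(1)]
\item We prove the preservation theorem of~\cite{HB} for a strictly weaker bisimulation and a larger, infinitary language. Agreement on finite formulas with belief thresholds already implies this bisimilarity (Theorem~\ref{thm:models}).
\item Our main result, Theorem~\ref{thm:main}, is a converse for theories. Sound abstraction is equivalent to three local conditions and to the transfer of infinitary consequences. Transfer of finite threshold formulas is enough if high-level actions with infinitely many outcomes have total likelihood one. Transfer in the language of~\cite{HB} is enough if, in addition, low-level actions have finitely many outcomes and $m$ is \emph{knowledge-based}, i.e., mentions no degree of belief other than~$1$. Domains, priors and loops may be infinite or unbounded throughout.
\item For knowledge-based $m$, the condition on beliefs can be stated without prior weights. Each execution of a refinement must either reproduce the high-level likelihoods up to a constant or reset the belief (Theorem~\ref{thm:reset}).
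\item For propositional theories, deciding soundness is EXPSPACE-complete if $m$ is knowledge-based, and undecidable in general (Theorem~\ref{thm:complexity}).
\end{enumerate}
Section~\ref{sec:concl} concludes. All proofs follow the references.

\section{Background and Related Work}

\paragraph{Reasoning about actions}
Bacchus, Halpern and Levesque~\cite{BHL} added noise and degrees of belief to the situation calculus~\cite{Reiter}. Belle and Lakemeyer~\cite{BL} gave a modal version, which Hofmann and Belle~\cite{HB} extended by \textsc{Golog} programs to the logic \dsg. Verifying belief-based programs is undecidable in general~\cite{LL}, whereas verifying propositional knowledge-based programs without probabilities is EXPSPACE-complete~\cite{ZLSS}. Our lower bounds use familiar ideas from this area: probabilistic automata, and a hidden error monitor as in conformant planning~\cite{HJ}. Our upper bound must also compare exact posteriors after runs of any length. For this we adapt the dimension argument behind equivalence tests for probabilistic automata~\cite{Tzeng}.

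\paragraph{Abstraction}
The closest work is~\cite{HB}, whose transfer theorems also appear in Hofmann's thesis~\cite{Hofmann}. Without probabilities, Banihashemi, De Giacomo and Lesp\'erance characterize sound abstraction by conditions on the initial state, the preconditions and the effects~\cite[Theorem~10]{BDL}. They also characterize complete abstraction and treat nondeterministic domains~\cite{BDL23}, and Fang et al.~\cite{Fang} compute abstractions syntactically. Our local conditions and our completeness criterion are modelled on~\cite{BDL}. The new difficulty is to show that finite formulas force a Bayesian update over a possibly infinite prior to commute with the refinement. We know of no earlier converse or decision procedure for the setting of~\cite{HB}.

Lifting a relation to distributions by a coupling is due to Jonsson and Larsen~\cite{JL}. Theorem~\ref{thm:models} adapts the classical logical characterizations of bisimulation~\cite{HM,LS,DEP} to \dsg. The first case of Theorem~\ref{thm:reset} is a form of lumpability~\cite{KS}, and the algebra behind that theorem is a version of a known fact about locally linearly dependent operators~\cite{BS}.

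\section{The Logic \dsg}\label{sec:logic}

We recall what we need from~\cite{HB}.

\subsection{Syntax}

Quantifiers range over the countably many ground terms, which include the rationals. Distinct ground terms are unequal. Besides \emph{ordinary} fluent predicates there are $\mi{Poss}(a)$ for executability, $l(a,u)$ for likelihood, and $\mi{oi}(a,b)$ for indistinguishability. We allow rigid predicates with a fixed meaning, for example for arithmetic. Formulas are built from atoms and equalities with $\neg$, $\wedge$, $\forall$, $\square$, $[\delta]$ and $\B(\alpha:r)$, where $r\in\mathbb{Q}$. Programs are given by
\[
\delta ::= t \;\mid\; \alpha? \;\mid\; \delta_1;\delta_2 \;\mid\; (\delta_1|\delta_2) \;\mid\; \pi v.\,\delta \;\mid\; \delta^* ,
\]
where $t$ is a term and $\alpha$ is \emph{static}, i.e., contains neither $[\cdot]$ nor $\square$. We write $\K\alpha$ for $\B(\alpha:1)$, and $\mathbf{while}\ \alpha\ \mathbf{do}\ \delta$ for $(\alpha?;\delta)^*;\neg\alpha?$. A formula without $\B$ is \emph{objective}. A \emph{fluent formula} is a static objective formula whose fluents are all ordinary.

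\begin{definition}[Languages]
$\Lb$ consists of the formulas without $\square$. These are the bounded formulas of~\cite{HB}. $\Lt$ also allows thresholds $\B(\alpha\geq r)$ with $r\in\mathbb{Q}$. $\Li$ further allows real $r$ and conjunctions of arbitrary sets of formulas.
\end{definition}

\subsection{Semantics}

All distributions and finite measures below have countable support. For a finite measure $v$, let $|v|$ be its total mass, and put $\nrm{v}=v/|v|$, with $\nrm{0}=0$. We write $f_*v$ for its image under a map $f$ and $\pt{y}$ for the point mass at $y$.

A \emph{world} $w$ gives a truth value to every ground atom after every finite action sequence (\emph{trace}) $z$. It interprets $l$ as a function into $\mathbb{Q}^{\geq0}$ and $\mi{oi}$ as an equivalence relation. A \emph{state} is a pair $s=(w,z)$, and $s\cdot a=(w,z\cdot a)$. We write $(w,z)\approx(w',z')$ if $w$ and $w'$ interpret $\mi{oi}$ alike and $z,z'$ have equal length and are related by $\mi{oi}$ position by position. As in~\cite{HB}, $\approx$ is taken to be an equivalence relation. This is automatic for the theories below.

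A \emph{model} is a pair $(d,w)$, where $d$ gives each world a nonnegative real weight. Its \emph{root} is the state $(w,\langle\rangle)$. The weight of a state $(w',z')$ is $0$ if $z'$ is not executable in $w'$. Otherwise it is $d(w')$ times the product of the likelihoods along $z'$. The \emph{belief} $\mu_s$ at $s$ is the normalized weight on the $\approx$-class of $s$. If this class has total weight $0$ or $\infty$, we put $\mu_s=0$. Then
\[
s\models\B(\alpha:r)\quad\text{iff}\quad \mu_s\neq0\ \text{ and }\ \mu_s(\{s'\mid s'\models\alpha\})=r ,
\]
and likewise for $\geq$.

The \emph{executions} of a program form a relation on states. An action $a$ leads from $s$ to $s\cdot a$ if $s\models\mi{Poss}(a)$, and $\alpha?$ leads from $s$ to $s$ if $s\models\alpha$. Sequence is composition, $|$ and $\pi$ are unions, and $^*$ is reflexive transitive closure. These are the complete runs of the transition semantics in~\cite{HB}, as one sees by cutting a run where a subprogram finishes. We have $s\models[\delta]\alpha$ iff all executions of $\delta$ from $s$ end in states that satisfy $\alpha$. The formula $\square\alpha$ says that $\alpha$ holds after every further trace. The other connectives are classical.

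\subsection{Basic Action Theories}

A \emph{basic action theory} (BAT) $\Sigma$ has finitely many ordinary fluents $F$. It consists of a finite set $\Sigma_0$ of fluent sentences and the axioms
\begin{gather*}
\square\,\mi{Poss}(a)\equiv\phi_{\mathrm{poss}}(a),\qquad
\square\,l(a,u)\equiv\phi_{\mathrm{lik}}(a,u),\qquad
\square\,\mi{oi}(a,b)\equiv\phi_{\mathrm{oi}}(a,b),\\
\square\,\mi{Poss}(a)\supset\big([a]F(\vec v)\equiv\gamma_F(\vec v,a)\big).
\end{gather*}
The $\phi$'s and $\gamma_F$ are fluent formulas, and $\phi_{\mathrm{oi}}$ mentions no fluent and defines an equivalence relation. A \emph{model of $\Sigma$} is a model whose root satisfies $\K\Sigma\wedge\Sigma$. We write $\Sigma\Vdash\alpha$ if $\alpha$ holds at the root of every model of $\Sigma$.

A \emph{valuation} $x$ assigns truth values to the ordinary ground atoms of $\Sigma$. Action $a$ is \emph{possible} at $x$ if $x\models\phi_{\mathrm{poss}}(a)$. In that case the $\gamma_F$ determine a successor $x\cdot a$. Let $X^0$ be the set of valuations satisfying $\Sigma_0$, and $X$ its closure under possible actions. We require that $\phi_{\mathrm{lik}}$ defines a function $\ell(x,a)\in\mathbb{Q}^{\geq0}$ for $x\in X$. The \emph{outcomes} of $a$ at $x$ are the actions $b$ with $\phi_{\mathrm{oi}}(a,b)$ that are possible at $x$ and have $\ell(x,b)>0$. Put
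\[
N_a(x)=\sum_{b\text{ an outcome of }a\text{ at }x}\ell(x,b)\,\pt{x\cdot b},
\qquad \nu N_a=\sum_x\nu(x)N_a(x).
\]
We require $|N_a(x)|\leq1$ for all $x\in X$ and all $a$.

\begin{definition}[Finite Noise, Regularity]
$\Sigma$ has \emph{finite noise} if every action has finitely many outcomes at every $x\in X$. It is \emph{regular} if $|N_a(x)|=1$ whenever $a$ has infinitely many outcomes at $x\in X$.
\end{definition}

Finite noise implies regularity, and the example theories of~\cite{HB} have finite noise. Regularity also admits actuators with any probability distribution over infinitely many outcomes.

\begin{definition}[Snapshot]
A \emph{snapshot} is a pair $c=(x,\nu)$, where $x\in X$ and $\nu$ is a probability distribution on $X$ or $0$. It is \emph{initial} if $x\in X^0$ and $\nu$ is a probability distribution on $X^0$, then called the \emph{prior}. If $a$ is possible at $x$, it is possible at $c$ and leads to $c\cdot a=(x\cdot a,\nrm{\nu N_a})$. The belief at $c$ gives $(x',\nu)$ the probability $\nu(x')$.
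\end{definition}

Formulas and programs over $\Sigma$ are evaluated on snapshots just as on states, with $\mi{Poss}$, $l$ and $\mi{oi}$ read through their definitions. In a model $(d,w)$ of $\Sigma$, call a state $(w',z)$ \emph{proper} if $z$ is executable in $w'$, and $w'$ is $w$ or has positive probability at the root. Let $\val(s)$ be the valuation at $s$, and put $\sn(s)=(\val(s),\val_*\mu_s)$. The next lemma is the usual description of belief progression as Bayesian filtering (cf.~\cite{BHL,LL}).

\begin{lemma}\label{lem:snap}
In a model of $\Sigma$, let $s$ be proper. Then $\sn(s)$ is a snapshot, and $s$ and $\sn(s)$ satisfy the same $\Li$-sentences over $\Sigma$. The map $\sn$ takes the executions of a program from $s$ onto its executions from $\sn(s)$. The snapshots of the roots of models of $\Sigma$ are exactly the initial snapshots.
\end{lemma}

\subsubsection{A Noisy Basic Action Theory}
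In $\Sigma_{\mi{step}}$, the fluent $\mi{Loc}(n)$ gives the distance of a robot from its dock. Initially it holds for exactly one unknown $n\in\mathbb{N}$.
\begin{itemize}
\item The actions $\mi{step}(0)$ and $\mi{step}(1)$ are always possible and indistinguishable. Their likelihoods are $0.2$ and $0.8$. Only $\mi{step}(1)$ moves the robot: it reduces a positive distance by one.
\item The readings $\mi{bump}(0)$ and $\mi{bump}(1)$ can be told apart from each other and from the steps. $\mi{bump}(1)$ is possible only at distance $0$ and has likelihood $0.9$. $\mi{bump}(0)$ is always possible, with likelihood $0.1$ at distance $0$ and $1$ elsewhere.
\item The fluent $\mi{Hit}$ is initially false. It holds after an action iff that action is $\mi{bump}(1)$.
\end{itemize}

\subsubsection{An Abstract Basic Action Theory}
The theory $\Sigma_{\mi{dock}}$ has one fluent $\mi{Docked}$, whose initial value is open. Its one action $\mi{dock}$ is always possible, has likelihood $1$, is indistinguishable only from itself, and makes $\mi{Docked}$ true.

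\section{Abstraction}\label{sec:abs}

Fix BATs $\Sigma_h$ and $\Sigma_l$. We write $x\in X_h$ and $N_a$ for high-level valuations and kernels, and $y\in X_l$ and $M_b$ for low-level ones. For $z=\langle b_1,\dots,b_n\rangle$, put $M_z=M_{b_1}\cdots M_{b_n}$.

\begin{definition}[Refinement Mapping]
A \emph{refinement mapping} $m$ assigns a static low-level formula to each ordinary high-level fluent $F(\vec v)$ and a low-level program to each high-level action $A(\vec v)$. Their free variables are among $\vec v$. It is \emph{knowledge-based} if $\B$ occurs in these formulas and programs only in the form $\K$.
\end{definition}

High-level formulas and programs use only the predicates and action symbols of $\Sigma_h$. We extend $m$ to them by substitution. The predicates $\mi{Poss}$, $l$ and $\mi{oi}$ are mapped through their defining formulas, and terms inside atoms stay unchanged. The mapping in the example of~\cite{HB} is knowledge-based, and so is ours:
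\begin{align*}
m(\mi{Docked})&=\mi{Loc}(0),\\
m(\mi{dock})&=\mathbf{while}\ \neg\K\mi{Hit}\ \mathbf{do}\ \big((\mi{step}(0)|\mi{step}(1));(\mi{bump}(0)|\mi{bump}(1))\big).
\end{align*}

\begin{definition}[Coupled Bisimulation]\label{def:bisim}
A relation $R$ between the states of a high-level and a low-level model is a \emph{coupled $m$-bisimulation} if for all $(s,t)\in R$:
\begin{enumerate}[(1)]
\item $s\models\alpha$ iff $t\models m(\alpha)$, for every high-level ground atom $\alpha$;
\item a high-level action $a$ is possible at $s$ iff $m(a)$ has an execution from $t$, and $(s\cdot a,t')\in R$ for the end $t'$ of every such execution;
\item either $\mu_s=0$ and $\mu_t=0$, or some probability distribution on $R$ (a \emph{coupling}) has marginals $\mu_s$ and $\mu_t$.
\end{enumerate}
Two models are \emph{bisimilar} if such a relation contains their pair of roots.
\end{definition}

The \emph{definite $m$-bisimulations} $R$ of~\cite{HB} also satisfy (1) and (2). In place of (3), they relate each low-level state to at most one high-level state, and they require, among other things, the following for $(s,t)\in R$:
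\begin{enumerate}[(D1)]
\item $\mu_s$ and $\mu_t$ are nonzero, and $\mu_s(s)=\mu_t(\{t'\mid (s,t')\in R\})$;
\item every $s'\in\supp\mu_s$ is related to some $t'\approx t$.
\end{enumerate}

\begin{proposition}\label{prop:definite}
Every definite $m$-bisimulation is a coupled $m$-bisimulation.
\end{proposition}

Say that $s$ and $t$ \emph{agree on} a language if $s\models\alpha\Leftrightarrow t\models m(\alpha)$ for all its high-level sentences $\alpha$. By Proposition~\ref{prop:definite}, the following contains the preservation theorem of~\cite{HB}.

\begin{theorem}\label{thm:models}
For states $s$ and $t$ of any two models, the following are equivalent:
\begin{enumerate}[(a)]
\item some coupled $m$-bisimulation contains $(s,t)$;
\item $s$ and $t$ agree on $\Li$;
\item $s$ and $t$ agree on $\Lt$.
\end{enumerate}
\end{theorem}

\subsection{Sound and Complete Abstraction}

We define soundness and completeness as in~\cite{BDL,HB}, but with Definition~\ref{def:bisim}.

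\begin{definition}[Soundness, Completeness, Transfer]
$\Sigma_h$ is a \emph{sound} abstraction of $\Sigma_l$ relative to $m$ if every model of $\Sigma_l$ is bisimilar to a model of $\Sigma_h$. It is \emph{complete} if every model of $\Sigma_h$ is bisimilar to a model of $\Sigma_l$. A language \emph{transfers} if $\Sigma_h\Vdash\alpha$ implies $\Sigma_l\Vdash m(\alpha)$ for all its high-level sentences $\alpha$.
\end{definition}

Theorem~\ref{thm:models} shows that soundness implies transfer. It does not give the converse, because the logic is not compact: a low-level model might satisfy every mapped consequence of $\Sigma_h$ without agreeing with any one model of $\Sigma_h$. So we construct the high-level model explicitly.

For a low-level snapshot $(y,\nu)$, let $h_\nu(y)$ be the high-level valuation that makes an atom $\alpha$ true iff $(y,\nu)\models m(\alpha)$. Put
\[
H(y,\nu)=\big(h_\nu(y),\,(h_\nu)_*\nu\big).
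\]
A \emph{path} starts at an initial low-level snapshot. Each step is either an execution of some $m(a)$, or a \emph{belief step} from $(y,\nu)$ to $(y',\nu)$ with $\nu(y')>0$. The snapshots at which paths end are \emph{reachable}.

\begin{definition}[Local Conditions]
The \emph{local conditions} are the following, for all reachable $c$ and all high-level actions $a$.
\begin{enumerate}[(S1)]
\item If $c$ is initial, then $H(c)$ is an initial high-level snapshot.
\item $H(c)$ is a high-level snapshot, and $a$ is possible at $H(c)$ iff $m(a)$ has an execution from $c$.
\item If an execution of $m(a)$ leads from $c$ to $c'$, then $H(c')=H(c)\cdot a$.
\end{enumerate}
\end{definition}

Condition (S3) has two parts, one for the valuation and one for the belief. The second says that updating and then abstracting gives the same belief as abstracting and then updating.

\begin{theorem}\label{thm:main}
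The following are equivalent:
\begin{enumerate}[(a)]
\item $\Sigma_h$ is a sound abstraction of $\Sigma_l$ relative to $m$;
\item the local conditions hold;
\item $\Li$ transfers.
\end{enumerate}
If $\Sigma_h$ is regular, they are also equivalent to
\begin{enumerate}
\item[(d)] $\Lt$ transfers.
\end{enumerate}
If $\Sigma_h$ is regular, $\Sigma_l$ has finite noise, and $m$ is knowledge-based, they are also equivalent to
\begin{enumerate}
\item[(e)] $\Lb$ transfers.
\end{enumerate}
\end{theorem}

Statement (e) is the conclusion of the soundness theorem of~\cite{HB}. Under the last set of assumptions, no weaker notion of soundness can therefore yield that conclusion. The obstacle in (e) is that $\Lb$ cannot tell one irrational probability from another. We overcome it by moving any violation of (S3) to a nearby prior at which the finitely many relevant probabilities are rational.

\begin{corollary}\label{cor:complete}
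If $\Sigma_h$ is sound and complete, then
\begin{equation}\label{eq:both}
\Sigma_h\Vdash\alpha\quad\text{iff}\quad\Sigma_l\Vdash m(\alpha)
\end{equation}
for all high-level sentences $\alpha\in\Li$. Suppose further that $m$ maps fluents to objective formulas, so that $h=h_\nu$ does not depend on $\nu$.
\begin{enumerate}[(i)]
\item A sound abstraction is complete iff $h(X_l^0)=X_h^0$.
\item Suppose each $x\in X_h^0$ is the only member of $X_h^0$ that satisfies some fluent sentence, as is the case if $X_h^0$ is finite. Under the assumptions for (e), $\Sigma_h$ is sound and complete iff \eqref{eq:both} holds on $\Lb$. Under the assumption for (d), the same is true with $\Lt$.
\end{enumerate}
\end{corollary}

The docking example shows that our hypothesis is strictly weaker than that of~\cite{HB}.

\begin{proposition}\label{prop:dock}
$\Sigma_{\mi{dock}}$ is a sound and complete abstraction of $\Sigma_{\mi{step}}$ relative to $m$. No definite $m$-bisimulation relates the roots of any two of their models.
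\end{proposition}

\begin{proposition}\label{prop:noise}
Finite noise cannot be dropped from the assumptions for (e). There are regular BATs and a knowledge-based mapping for which $\Lb$ transfers but (S3) fails.
\end{proposition}

\subsection{Knowledge-Based Refinements}

Call $(y,\supp\nu)$ the \emph{outline} of the snapshot $(y,\nu)$.

\begin{lemma}\label{lem:replay}
Let $m$ be knowledge-based. Then $h_\nu(y)$ and the truth of the tests of $m$ at $(y,\nu)$ depend only on the outline. A path from $(y_0,p)$ can be \emph{replayed} from $(y_0,p')$, with the same primitive actions and the same outlines, for every prior $p'$ with $\supp p'=\supp p$. After the primitive actions $z$, the belief in the replay is $\nrm{p'M_z}$.
\end{lemma}

Consider a path to $c=(y_c,\nu)$ with primitive actions $z$, whose prior has support $W$. Suppose that $H(c)$ is a snapshot at which $a$ is possible. Let an execution of $m(a)$ with primitive actions $z'$ lead on to $c'=(y_{c'},\nu')$. For $y\in W$, put
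\[
U_y=(h_{\nu'})_*(\pt{y}M_zM_{z'}),\qquad V_y=\big((h_\nu)_*(\pt{y}M_z)\big)N_a .
\]
These are the unnormalized abstract beliefs that the initial valuation $y$ contributes when the last action is performed at the low level and at the high level, respectively.

\begin{theorem}\label{thm:reset}
Let $m$ be knowledge-based. The belief part of (S3) holds for this execution under every prior with support $W$ iff one of the following holds.
\begin{description}
\item[Lumping.] There is $k>0$ with $U_y=kV_y$ for all $y\in W$.
\item[Reset.] All $U_y$ and $V_y$ are multiples of one probability distribution, some $U_y$ is nonzero, and some $V_y$ is nonzero.
\end{description}
\end{theorem}

Docking needs the second case. Let the initial distance be $0$ or $1$, and let the robot take one step and read $\mi{bump}(1)$. Both $V_y$ are the point mass at $\mi{Docked}$, while the two $U_y$ are $0.9$ and $0.72$ times this point mass.

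Call an instance $(\Sigma_h,\Sigma_l,m)$ \emph{propositional} if all ordinary fluents are nullary, the possible actions are among finitely many listed constants, and $m$ uses neither quantifiers nor $\pi$. Initial states, preconditions and effects are given by propositional formulas, $\mi{oi}$ by a partition of the actions, and likelihoods by case distinctions with rational values in binary. Such theories have finite noise. They still admit all real priors.

\begin{theorem}\label{thm:complexity}
For propositional instances with knowledge-based $m$, deciding soundness is EXPSPACE-complete. If $m$ may contain one test $\B(\phi:1/2)$, the problem is undecidable. Both statements also hold for deciding whether $\Lb$ transfers.
\end{theorem}

\section{Conclusion}\label{sec:concl}

Couplings turn the sufficient condition of Hofmann and Belle into an exact one. Soundness amounts to three local conditions and to the transfer of infinitary consequences. With finite noise and a knowledge-based refinement, every unsound abstraction is already refuted by a formula of their language, and the propositional case is decidable. We have not treated epistemic states with several distributions. We also leave open whether regularity is needed in Theorem~\ref{thm:main}(d).

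\section*{Proofs}

For a measure $\nu$ on valuations and a fluent sentence $\phi$, let $\nu(\phi)$ be the mass of the valuations that satisfy $\phi$. We use two elementary facts about countably supported probability distributions.

\emph{Separation.} Two such distributions are equal if they agree on a Boolean algebra of sets that separates points. To see this, fix a point $u$ and enumerate the other points of the two supports. Some set in the algebra contains $u$ and omits the first $j$ of them. As $j\to\infty$, the mass of this set tends to the mass of $u$ under both distributions.

\emph{Gluing.} Suppose $f_*\mu=g_*\mu'=\rho$. Give the pair $(u,v)$ the mass $\mu(u)\mu'(v)/\rho(f(u))$ if $\mu(u)>0$, $\mu'(v)>0$ and $f(u)=g(v)$, and mass $0$ otherwise. This is a coupling of $\mu$ and $\mu'$.

\begin{proof}[Proof of Lemma~\ref{lem:snap}]
Since $\K\Sigma$ holds at the root, the class of the root has a total weight $C\in(0,\infty)$, and all its worlds of positive weight satisfy $\Sigma$. So the root has an initial snapshot, say with prior $p$, and proper states have valuations in $X$. Proper states are closed under possible actions and under passing to the support of the belief.

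Let $s=(w',\langle a_1,\dots,a_n\rangle)$ be proper. Its class consists of the states $(w'',\langle b_1,\dots,b_n\rangle)$ such that $(w'',\langle\rangle)$ is in the class of the root and $\phi_{\mathrm{oi}}(a_i,b_i)$ holds for all $i$. Expanding the product shows that $\val$ maps the weights on this class to the measure $C\,pN_{a_1}\cdots N_{a_n}$. Its mass is at most $C$. Hence $\val_*\mu_s=\nrm{pN_{a_1}\cdots N_{a_n}}$, and so $\sn(s\cdot a)=\sn(s)\cdot a$ whenever $a$ is possible. Also $\mu_{s'}=\mu_s$ for $s'\approx s$, so $\sn_*\mu_s$ is the belief at $\sn(s)$. Thus $\sn$ preserves atoms, actions and beliefs. The claims about formulas and programs follow by simultaneous induction.

Conversely, let $(x,p)$ be initial. For $x'\in X^0$, let $w_{x'}$ start at $x'$, follow the $\gamma_F$ on possible actions, keep its valuation on impossible ones, and interpret $\mi{Poss}$, $l$ and $\mi{oi}$ by their definitions. Put $d(w_{x'})=p(x')$, and $d=0$ elsewhere. Then $(d,w_x)$ is a model of $\Sigma$ whose root has snapshot $(x,p)$.
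\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:definite}]
Only (3) needs proof. Let $(s,t)\in R$, and write $R(s')=\{t'\mid(s',t')\in R\}$. For $s'\in\supp\mu_s$, (D2) gives $t'\approx t$ with $(s',t')\in R$. Since $\mu_{s'}=\mu_s$ and $\mu_{t'}=\mu_t$, (D1) gives $\mu_s(s')=\mu_t(R(s'))$. Put $\kappa(s',t')=\mu_t(t')$ for $s'\in\supp\mu_s$ and $t'\in R(s')$. The first marginal of $\kappa$ is $\mu_s$. The sets $R(s')$ are disjoint by definiteness, so the second marginal is pointwise at most $\mu_t$. It has mass $1$, and therefore equals $\mu_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:models}]
(a)$\Rightarrow$(b). We prove two claims for all $(s,t)\in R$ by simultaneous induction on formulas and programs. First, $s\models\alpha$ iff $t\models m(\alpha)$. Second, each execution of $\delta$ from $s$ is matched by an execution of $m(\delta)$ from $t$ with $R$-related ends, and conversely.

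Atoms and actions are covered by (1) and (2). Tests follow from the first claim. The second claim is preserved by composition, arbitrary unions and reflexive transitive closure, and it gives the first claim for $[\delta]\alpha$. Negation, conjunction and quantification are immediate. If both beliefs are $0$, all belief formulas are false on both sides. Otherwise let $\kappa$ be the coupling. By induction, the events $s'\models\alpha$ and $t'\models m(\alpha)$ coincide on $\supp\kappa\subseteq R$. So $\alpha$ and $m(\alpha)$ have equal probability under $\mu_s$ and $\mu_t$.

(b)$\Rightarrow$(c) is trivial.

(c)$\Rightarrow$(a). Let $R$ be the set of all pairs that agree on $\Lt$, and let $(s,t)\in R$. Clause (1) is clear. Agreement on $[a]\false$ gives the first half of (2). Let an execution of $m(a)$ lead from $t$ to $t'$. If $s\cdot a\models\alpha$, then $s\models[a]\alpha$, and so $t'\models m(\alpha)$. Applying this also to $\neg\alpha$ gives $(s\cdot a,t')\in R$.

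Agreement on $\K\true$ shows that $\mu_s=0$ iff $\mu_t=0$. Suppose both are nonzero. Map a high-level state $s'$ to its type $\{\alpha\in\Lt\mid s'\models\alpha\}$, and a low-level state $t'$ to $\{\alpha\in\Lt\mid t'\models m(\alpha)\}$. The sets $\{\tau\mid\alpha\in\tau\}$ form a Boolean algebra that separates types. The images of $\mu_s$ and $\mu_t$ agree on this algebra, because $s$ and $t$ agree on $\B(\alpha\geq r)$ for all rational $r$. By separation the images are equal. Gluing gives a coupling on pairs of equal type, and these pairs lie in $R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:replay}]
We have $(y,\nu)\models\K\alpha$ iff $\supp\nu\neq\emptyset$ and $(y',\nu)\models\alpha$ for all $y'\in\supp\nu$. The first claim follows by induction on static formulas. Whether a primitive action $b$ is possible depends only on $y$, and $\supp(\nu M_b)$ depends only on $\supp\nu$. So every action, test and belief step of the path remains available in the replay and yields the same outline. Tests and belief steps leave the belief unchanged, which gives the formula.
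\end{proof}

Theorem~\ref{thm:main} needs two more lemmas. The first says that finitely many facts about a belief force a strict lower bound on its update.

\begin{lemma}\label{lem:finite}
Let $\Sigma_h$ be regular, $\xi$ a probability distribution on $X_h$, $\phi$ a fluent sentence, and $0<r<\nrm{\xi N_a}(\phi)$. There are fluent sentences $\psi_1,\dots,\psi_k$ and rationals $0<r_i<\xi(\psi_i)$, with $k\geq1$, such that every probability distribution $\zeta$ on $X_h$ with $\zeta(\psi_i)\geq r_i$ for all $i$ satisfies $\nrm{\zeta N_a}(\phi)>r$.
\end{lemma}

\begin{proof}
For $x\in X_h$, put $g(x)=1+N_a(x)(\phi)-r|N_a(x)|$. Then $g\geq1-r>0$. For every probability distribution $\zeta$ on $X_h$,
\begin{equation}\label{eq:g}
\nrm{\zeta N_a}(\phi)>r\quad\text{iff}\quad\sum_x\zeta(x)g(x)>1 .
\end{equation}

We claim that for $x\in X_h$ and $\varepsilon>0$, some fluent sentence $\psi$ true at $x$ ensures $g(x')\geq g(x)-\varepsilon$ for all $x'\in X_h$ with $x'\models\psi$. Choose finitely many outcomes $b_j$ of $a$ at $x$ such that the others have total likelihood at most $\varepsilon$. Choose all outcomes if there are finitely many. Let $\psi$ say that each $b_j$ is possible, that it has likelihood $\ell(x,b_j)$, and that $\phi$ has the same truth value after $b_j$ as at $x\cdot b_j$. The last part is a fluent sentence, obtained by replacing each atom $F(\vec t\,)$ of $\phi$ by $\gamma_F(\vec t,b_j)$. In the finite case, add the conjunct
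\[
\forall b,u.\ \phi_{\mathrm{oi}}(a,b)\wedge\phi_{\mathrm{poss}}(b)\wedge\phi_{\mathrm{lik}}(b,u)\wedge u\neq0\ \supset\ \textstyle\bigvee_j b=b_j .
\]
If $x'\models\psi$, then $N_a(x')(\phi)\geq N_a(x)(\phi)-\varepsilon$. Moreover $|N_a(x')|\leq|N_a(x)|$. In the finite case this follows from the extra conjunct, and otherwise from $|N_a(x)|=1$. This proves the claim.

By \eqref{eq:g} for $\xi$, we can choose distinct $x_1,\dots,x_k\in\supp\xi$, rationals $0<r_i<\xi(x_i)$, and $0<\varepsilon<1-r$ with $\sum_i r_i(g(x_i)-\varepsilon)>1$. Take $\psi_i$ for $x_i$ from the claim. Add literals true at $x_i$ to make the $\psi_i$ pairwise inconsistent. If $\zeta(\psi_i)\geq r_i$ for all $i$, then $\sum_x\zeta(x)g(x)\geq\sum_i r_i(g(x_i)-\varepsilon)>1$. Now apply \eqref{eq:g} to $\zeta$.
\end{proof}

\begin{lemma}\label{lem:rational}
Let $W$ be countable, let $v_y\in(\mathbb{Q}\cap[0,1])^n$ for $y\in W$, and let $p$ be positive and summable on $W$. There are $p'\geq p$, arbitrarily close to $p$ in $\ell^1(W)$, with $\sum_y p'(y)v_y\in\mathbb{Q}^n$.
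\end{lemma}

\begin{proof}
The real span of the $v_y$ is closed and has a basis $v_{y_1},\dots,v_{y_j}$. So $\sum_y p(y)v_y=\sum_i t_iv_{y_i}$ for some reals $t_i$. Increase each $p(y_i)$ by a small $\varepsilon_i\geq0$ such that $t_i+\varepsilon_i$ is rational.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(b)$\Rightarrow$(a). Take a model of $\Sigma_l$ whose root has snapshot $c_0$. By (S1) and Lemma~\ref{lem:snap}, there is a model of $\Sigma_h$ whose root has snapshot $H(c_0)$. For any such model, let
\[
R=\{(s,t)\mid s,t\text{ proper},\ \sn(t)\text{ reachable},\ \sn(s)=H(\sn(t))\}.
\]
It contains the pair of roots. Clause (1) holds by the definition of $H$. Clause (2) follows from (S2), (S3) and Lemma~\ref{lem:snap}.

For (3), let $(s,t)\in R$, $\sn(t)=(y,\nu)$ and $\xi=(h_\nu)_*\nu$. Then $\val_*\mu_s=\xi=(h_\nu\circ\val)_*\mu_t$. If $\xi=0$, both beliefs are $0$. Otherwise gluing gives a coupling on pairs of proper states $(s',t')$ with $\val(s')=h_\nu(\val(t'))$. For such a pair, $\sn(t')=(\val(t'),\nu)$ is reached from $\sn(t)$ by a belief step, and $H(\sn(t'))=(\val(s'),\xi)=\sn(s')$. So the coupling lies on $R$.

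(a)$\Rightarrow$(c) follows from Theorem~\ref{thm:models}, and (c)$\Rightarrow$(d)$\Rightarrow$(e) is trivial.

It remains to derive (b) from each of (c), (d) and (e), under the respective assumptions. Let $\Lambda$ be the language that transfers. Note that if $H(c)=(x,\xi)$ and $\phi$ is a fluent sentence, then $c\models m(\phi)$ iff $x\models\phi$, and the probability of $m(\phi)$ at $c$ is $\xi(\phi)$.

\emph{Step 1: laws.} Call a high-level $\Lambda$-sentence a \emph{law} if it holds at all high-level snapshots. We claim that $m(\beta)$ holds at every reachable snapshot, for every law $\beta$. By Lemma~\ref{lem:snap}, $\Sigma_h\Vdash\beta$. By transfer and Lemma~\ref{lem:snap}, $m(\beta)$ holds at all initial low-level snapshots. If $\beta$ is a law, so are $[a]\beta$ and $\K\true\supset\K\beta$. These two carry $m(\beta)$ across an execution of $m(a)$ and across a belief step, respectively. The claim follows by induction on the length of a path, for all laws at once.

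\emph{Step 2: the qualitative conditions.} For each initial axiom $\phi$ of $\Sigma_h$ we have $\Sigma_h\Vdash\phi\wedge\K\phi$. Transferring these sentences gives (S1). We prove (S2) and (S3) by induction on the length of a path to $c$. First, $H(c)=(x,\xi)$ is a snapshot. For the empty path this is (S1). After an execution it follows from (S3) at the previous snapshot. After a belief step, $\xi$ is unchanged and $x\in\supp\xi$.

The law $\phi_{\mathrm{poss}}(a)\equiv\neg[a]\false$ now gives (S2). Let an execution of $m(a)$ lead from $c$ to $c'$, and let $H(c')=(x',\xi')$. The laws
\[
\gamma_F(\vec t,a)\supset[a]F(\vec t\,),\qquad \neg\gamma_F(\vec t,a)\supset[a]\neg F(\vec t\,)
\]
give $x'=x\cdot a$. It remains to show that $\xi'$ equals $\eta=\nrm{\xi N_a}$.

Let $\rho_a$ be the fluent sentence saying that $a$ has an outcome, and put $\theta_a=\K\true\wedge\neg\K\neg\rho_a$. A snapshot with belief $\zeta$ satisfies $\theta_a$ iff $\zeta N_a\neq0$. So $\theta_a\supset[a]\K\true$ and $\neg\theta_a\supset[a]\neg\K\true$ are laws. They show that $\xi'=0$ iff $\eta=0$.

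\emph{Step 3: nonzero beliefs.} Suppose that $\xi'$ and $\eta$ are distinct probability distributions. By separation they differ on a fluent sentence $\phi$. Negating $\phi$ if necessary, we find a rational $r$ with
\[
\xi'(\phi)<r<\eta(\phi).
\]
In each of the three cases we contradict Step 1.

Let $\Lambda=\Li$. For a valuation $u$, let $\chi_u$ be the conjunction of its literals. The sentence
\[
\bigwedge_{u\in\supp\xi}\B(\chi_u:\xi(u))\ \supset\ [a]\B(\phi\geq r)
\]
is a law, since its antecedent forces the belief to be $\xi$. Its image under $m$ is false at $c$.

Let $\Lambda=\Lt$. Take $\psi_i$ and $r_i$ from Lemma~\ref{lem:finite}. Then $\bigwedge_i\B(\psi_i\geq r_i)\supset[a]\B(\phi\geq r)$ is a law whose image is false at $c$.

Let $\Lambda=\Lb$. Take $\psi_i$ and $r_i$ from Lemma~\ref{lem:finite} again. Let $p$ be the prior of the path to $c$, and $W=\supp p$. Let $z$ and $z'$ be the primitive actions of the path and of the execution, and let $\nu$ and $\nu'$ be the beliefs of $c$ and $c'$. For $y\in W$, let $v_y\in[0,1]^{k+3}$ list
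\begin{itemize}
\item the masses of $\psi_1,\dots,\psi_k$ and $\true$ under $(h_\nu)_*(\pt{y}M_z)$, and
\item the masses of $\phi$ and $\true$ under $(h_{\nu'})_*(\pt{y}M_zM_{z'})$.
\end{itemize}
By finite noise, each entry is a finite sum of products of likelihoods, and hence rational.

Take $p'$ from Lemma~\ref{lem:rational}. By Lemma~\ref{lem:replay}, we can replay the path and the execution with the prior $\nrm{p'}$. This gives a reachable snapshot $\tilde c$ and an execution of $m(a)$ from $\tilde c$ to some $\tilde c'$. The maps $h_\nu$ and $h_{\nu'}$ are unchanged. Let $q_i$ be the probability of $m(\psi_i)$ at $\tilde c$, and $q$ that of $m(\phi)$ at $\tilde c'$. Each is a quotient of two entries of $\sum_y p'(y)v_y$, so it is rational. The denominators are positive at $p$, so $q_i\to\xi(\psi_i)$ and $q\to\xi'(\phi)$ as $p'\to p$. We may therefore assume $q_i>r_i$ for all $i$, and $q<r$. By Lemma~\ref{lem:finite}, the $\Lb$-sentence
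\[
\bigwedge_i\B(\psi_i:q_i)\ \supset\ [a]\neg\B(\phi:q)
\]
is a law. Its image is false at $\tilde c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complete}]
The first statement follows from Theorem~\ref{thm:models}.

(i) Soundness gives $h(X_l^0)\subseteq X_h^0$ by (S1). Suppose the abstraction is complete, and let $x\in X_h^0$. Some model of $\Sigma_h$ has root valuation $x$. A bisimilar model of $\Sigma_l$ has a root valuation $y$ with $h(y)=x$. Conversely, let $\sigma:X_h^0\to X_l^0$ be a right inverse of $h$. Given a model of $\Sigma_h$ with root snapshot $(x,p)$, take a model of $\Sigma_l$ with root snapshot $c_0=(\sigma(x),\sigma_*p)$. Then $H(c_0)=(x,p)$, and the proof of (b)$\Rightarrow$(a) shows that the two models are bisimilar.

(ii) Assume \eqref{eq:both}. Theorem~\ref{thm:main} gives soundness. Suppose that $x\in X_h^0\setminus h(X_l^0)$, and let $\chi$ single out $x$ in $X_h^0$. Then $\Sigma_l\Vdash m(\neg\chi)$ but $\Sigma_h\nVdash\neg\chi$, a contradiction. So (i) gives completeness. The other direction is the first statement.
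\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dock}]
(S1) is trivial. Let $y_*$ be the valuation with distance $0$ in which $\mi{Hit}$ holds, and put $c_*=(y_*,\pt{y_*})$.

Consider an execution of $m(\mi{dock})$ from an initial snapshot. It ends where $\K\mi{Hit}$ holds, so its last action is $\mi{bump}(1)$ and its final belief is nonzero. Since $\mi{bump}(1)$ is possible only at distance $0$, it ends in $c_*$. Such an execution exists. Let $n$ be at least the actual distance and at least some distance of positive prior probability. Perform $\mi{step}(1);\mi{bump}(0)$ $n$ times, and then $\mi{step}(1);\mi{bump}(1)$.

From $c_*$, the only execution is the empty one. So the reachable snapshots are $c_*$ and the initial ones, and (S2) holds. At the high level, $\mi{dock}$ takes every snapshot with nonzero belief to the one in which $\mi{Docked}$ is true and known. This is $H(c_*)$, so (S3) holds. Both values of $\mi{Docked}$ occur in $h(X_l^0)$, so Corollary~\ref{cor:complete}(i) gives completeness.

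Suppose a definite bisimulation relates the roots $(w_h,\langle\rangle)$ and $(w_l,\langle\rangle)$. By (2), it relates $(w_h,\langle\mi{dock}\rangle)$ to a state $t$ with snapshot $c_*$. The empty execution leads from $t$ to $t$, so it also relates $(w_h,\langle\mi{dock},\mi{dock}\rangle)$ to $t$. This contradicts definiteness.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
Both theories have one nullary fluent $P$, initially false. Their actions are $\mi{toss}(n)$ for integers $n\geq1$. These are always possible and mutually indistinguishable, with likelihoods $1/(n(n+1))$, which sum to $1$. After $\mi{toss}(n)$, $P$ holds in $\Sigma_h$ iff $n$ is odd, and in $\Sigma_l$ iff $n$ is even. Let $m(P)=P$. Let $m(\mi{toss}(n))$ test that $n$ is a positive integer and then perform $\mi{toss}(n+1)$.

After one or more tosses, the two beliefs $\nu_h$ and $\nu_l$ give $P$ the probabilities $\ln2$ and $1-\ln2$. So (S3) fails. Now relate the two initial snapshots, and relate $(x,\nu_h)$ to $(x,\nu_l)$ for both valuations $x$. This relation satisfies (1) and (2). The induction for (a)$\Rightarrow$(b) in Theorem~\ref{thm:models} still works for $\Lb$. Indeed, at a related pair, any set of valuations has probability $0$ on both sides, probability $1$ on both sides, or an irrational probability on both sides. So the initial snapshots agree on $\Lb$, and $\Lb$ transfers.
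\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reset}]
Put $U(p)=\sum_y p(y)U_y$ and $V(p)=\sum_y p(y)V_y$. By Lemma~\ref{lem:replay}, the condition says that $\nrm{U(p)}=\nrm{V(p)}$ for all positive summable $p$ on $W$. Lumping and reset each imply this.

Conversely, assume it. If one of the families $(U_y)$ and $(V_y)$ vanishes, so does the other, and lumping holds. Suppose that neither vanishes. If all $V_y$ are multiples of one distribution $\eta$, then so is every $U(p)$. Letting $p$ tend to $\pt{y}$ in $\ell^1$ shows the same for $U_y$. This is a reset.

Otherwise the matrix $(V_y(x))_{y,x}$ has rank at least two. Put $u_x(p)=U(p)(x)$ and $v_x(p)=V(p)(x)$. These are linear forms on the space $E$ of finitely supported real vectors on $W$, and some $v_{x_1}$ and $v_{x_2}$ are linearly independent. For all $x,x'$,
\begin{equation}\label{eq:minor}
u_x(p)\,v_{x'}(p)-u_{x'}(p)\,v_x(p)=0
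\end{equation}
holds for positive summable $p$. By continuity it holds for nonnegative $p\in E$. It is polynomial in any finite set of coordinates, so it holds on all of $E$.

A product of two real linear forms vanishes on a vector space only if one of the factors does. On $\ker v_{x_1}$, \eqref{eq:minor} gives $u_{x_1}v_{x_2}=0$, and $v_{x_2}$ does not vanish identically there. So $u_{x_1}$ vanishes on $\ker v_{x_1}$, that is, $u_{x_1}=kv_{x_1}$ for some $k$. Then \eqref{eq:minor} gives $v_{x_1}(kv_x-u_x)=0$, and hence $u_x=kv_x$ for every $x$. Both families are nonnegative and nonzero, so $k>0$. This is lumping.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
For knowledge-based $m$, soundness and transfer of $\Lb$ are both equivalent to the local conditions by Theorem~\ref{thm:main}.

\emph{Upper bound.} Let $n$ be the input size. Each level has at most $2^n$ valuations, so an outline takes $2^{O(n)}$ bits. Compile each $m(a)$ into a finite automaton whose edges carry actions and tests.

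We define a graph $G$ whose walks describe a path (the first phase) followed by one more execution of some $m(a)$ (the second phase). A vertex stores the phase and the current outline. It also stores either the mark ``between refinements'', or a high-level action together with a state of its automaton. In the second phase it further stores the outline at which this phase began. Edges enter, follow or leave an automaton. Between refinements in the first phase, they may also take a belief step or begin the second phase. By Lemma~\ref{lem:replay}, $G$ describes the same paths for all priors with a given support.

A vertex takes $2^{O(n)}$ bits, and edges can be checked in exponential space. By Savitch's theorem, reachability in $G$ is decidable in exponential space. This lets us check everything that depends only on outlines: (S1), (S2), the valuation part of (S3), and whether exactly one of the two beliefs in (S3) is $0$. Suppose these checks find no violation.

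Fix a walk to the end of the second phase, with initial support $W$. It violates (S3) for some prior with support $W$ iff, for some $x$ and $x'$, the quadratic form $Q(p)$ on the left of \eqref{eq:minor} is not identically zero. This holds iff $Q(\pt{y}+\pt{y'})\neq0$ for some $y,y'\in W$, possibly equal. We guess the initial outline and $x,x',y,y'$.

Let $D\leq2^n$ be a common denominator of all likelihoods. Along a walk, keep two integer vectors $f$ and $f'$, both initially $\pt{y}+\pt{y'}$. An edge with action $b$ multiplies both by $DM_b$ in the first phase, and only $f'$ in the second. Other edges change neither. At the end, compute $u_x$ and $u_{x'}$ from $f'$, and $v_x$ and $v_{x'}$ from $f$ with $DN_a$ in place of $N_a$. The resulting integer $I$ is $Q(\pt{y}+\pt{y'})$ times a power of $D$. Each edge acts linearly on $f\otimes f'$, and $I$ is a linear function of $f\otimes f'$ that depends only on the last vertex and on $x,x'$.

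For a vertex $g$, let $E_j(g)$ be the span of the tensors $f\otimes f'$ over all walks of length at most $j$ from the start to $g$. These spaces grow with $j$ and have dimension at most $4^n$. The family $(E_{j+1}(g))_g$ is obtained from $(E_j(g))_g$ by adding the images along all edges. So the family is constant from $J=4^n|G|$ on. Hence, if some walk has $I\neq0$, then so does a walk of length at most $J$.

For that walk, $0<|I|\leq4D^{2J+1}$. So $I$ has at most $2^{2^{O(n)}}$ prime divisors, and some prime with $2^{O(n)}$ bits does not divide it. We guess a modulus of this length, guess the walk edge by edge, and compute $f$, $f'$ and $I$ modulo it. A nonzero residue proves a violation, and if there is a violation, some guess finds one. This uses nondeterministic exponential space, so Savitch's theorem gives the upper bound.

\emph{Lower bounds.} In both reductions, $\Sigma_h$ has no ordinary fluent and one action $a$, which is never possible. The theory $\Sigma_l$ has one initial valuation, and thus one initial snapshot $c_0$. If $m(a)$ has no execution from $c_0$, then only $c_0$ is reachable and the local conditions hold. If it has one, then the consequence $[a]\false$ does not transfer. So soundness and transfer of $\Lb$ are both equivalent to the absence of an execution.

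The following tiling problem is EXPSPACE-complete~\cite{vEB}. We are given a finite set $T$ of tiles, horizontal and vertical compatibility relations, $t_0,t_1\in T$, and $n$ in unary. We ask whether some grid of width $2^n$ and positive height has a compatible tiling that, read row by row, begins with $t_0$ and ends with $t_1$.

For $t\in T$, let $\mi{put}(t,0)$ and $\mi{put}(t,1)$ be always possible, of likelihood $1/2$, and indistinguishable only from each other. Polynomially many fluents store a column counter modulo $2^n$, the last tile, a flag $\mi{Err}$, and a memory that is empty or holds a column and a tile. Initially the counter is $0$, there is no last tile, $\mi{Err}$ is false and the memory is empty. The action $\mi{put}(t,i)$ sets $\mi{Err}$ permanently if
\begin{itemize}
\item there is no last tile and $t\neq t_0$, or
\item the column is not $0$ and $t$ is horizontally incompatible with the last tile, or
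\item the memory holds the current column and a tile that is vertically incompatible with $t$.
\end{itemize}
Next, if $i=1$, it writes the current column and $t$ to the memory. If $i=0$ and the memory holds the current column, it clears the memory. Finally it records $t$ as the last tile and advances the counter.

A stored tile is thus compared only with the tile placed $2^n$ steps later. Every such pair is compared under some sequence of outcomes: choose $i=1$ at the first tile and $i=0$ afterwards. So $\K\neg\mi{Err}$ holds iff the tiles placed so far obey all constraints. Let $m(a)$ iterate a nondeterministic choice among the $\mi{put}(t,0)$ and then test
\[
\K(\neg\mi{Err}\wedge\text{column}=0\wedge\text{last tile}=t_1).
\]
It has an execution iff a tiling exists. Since EXPSPACE is closed under complement, this proves hardness.

Finally, it is undecidable whether a probabilistic finite automaton with rational transition probabilities accepts some word with probability exactly $1/2$ (Bertoni; see~\cite{GO}). Encode the state of such an automaton by fluents. For a letter $\sigma$ and a state $q$, let $\mi{read}(\sigma,q)$ be always possible and move to $q$. Its likelihood is the probability of that transition from the current state. Two actions are indistinguishable iff they have the same letter. The belief after a word is then the state distribution of the automaton. Let $m(a)$ iterate a choice among all these actions and then test $\B(\phi:1/2)$, where $\phi$ describes the accepting states. It has an execution iff such a word exists.
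\end{proof}

\end{document}
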